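# Identifiable Graph Filters: What the Outputs of a Kernel Graph Neural Network Determine

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel graph neural networks (KerGNNs) explain their predictions by displaying small trainable graphs, called graph filters. A filter can explain the predictions only if the predictions determine it. We study this question at arbitrary depth, for networks that agree exactly on all graphs with real attributes.

Our main theorem concerns bias-free networks whose layers are continuous, add over connected components and ignore nodes with zero attribute. This class contains sum aggregation and the random walk kernel that compares every node of a walk. If such a network has no redundant states, then each of its hidden layers is a linear image of the corresponding layer of every network in the class that has the same outputs and is at least as deep. The outputs may be binary labels, provided the underlying score takes both signs.

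For the walk kernel with standard activations, we deduce that the outputs determine the filters of every layer up to isomorphism and scale. This holds among networks with no more filter nodes, whenever the readout is nondegenerate and the filters pass a polynomial-time rank test. For generic filters, walks of logarithmic length and no activations, we locate the width at which identifiability is lost, up to one value.

The kernel implemented in KerGNNs compares only the endpoints of a walk, and it behaves differently. If self-loops are allowed, any filter with simple spectrum can be redrawn as any weighted graph on its nodes, up to scale, without changing an output.

---

Graph neural networks (GNNs) are often explained by looking inside them: a hidden layer is probed, or a learned parameter is drawn. Kernel GNNs were designed for the second kind of inspection. In the KerGNN model of Feng et al. (2022), each channel holds a small trainable graph and returns a graph kernel between this filter and the subgraph around a node. Feng et al. drew the trained filters, found rings for molecules and stars for discussion threads, and read these as the structures that the model uses.

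This reading assumes that the filters are determined by the function that the network computes. There are two obstacles. First, the kernel may forget the topology of a filter. Second, the filters of a deep network act on features that are never observed, so a change in one layer might be undone by the next. For feedforward networks with unrestricted layers the second obstacle cannot be overcome, because any homeomorphism and its inverse can be inserted between two layers.

In this paper, we show that aggregation over a graph reduces this freedom to linear maps. We build input graphs whose nonzero attributes lie exactly at the edge of the receptive field of a root node. On these graphs the layers act one at a time, and each layer can be presented with an arbitrary graph of its possible inputs. Deleting the root isolates its state from the graph-level readout. Additivity over components then forces the hidden states of the two networks to be linearly related.

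The first obstacle depends on the kernel. Feng et al. write the random walk kernel in two inequivalent ways, and we find that the two give opposite answers. **Our main contributions** are the following.

1. For bias-free additive networks with no redundant states, the outputs determine every hidden layer up to a linear map (Theorem 1). The layers need no parametric form, and the competing network may be wider and deeper.
2. For the kernel that compares whole walks, filters that pass a rank test are determined up to isomorphism and scale among networks with no more filter nodes (Theorem 2). The test covers sparse filters such as hexagons.
3. For generic filters of that kernel, walks of logarithmic length and no activations, we give the width threshold for identifiability up to one value (Theorem 3).
4. For the kernel that compares endpoints, the outputs determine at most the spectrum of a filter's adjacency matrix, and in wide layers without activations not even that (Theorem 4).

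## Related Work

### Expressivity

Expressivity results ask which input graphs a model can separate. Xu et al. (2019) answered this for message passing, and Kriege (2022) related random walk kernels to the Weisfeiler-Leman test. Xiang (2026) proved that almost all graphs are determined by their generalized spectrum, an invariant closely tied to walk counts. Our question concerns the real parameters and hidden states of the model.

### Combination of Graph Kernels and GNNs

Nikolentzos and Vazirgiannis (2020) trained hidden graphs through a random walk kernel. Cosmo et al. (2021) and Feng et al. (2022) built multi-layer models from such graphs. Lee et al. (2024) are closest to our negative result. They observed that the usual implementation ignores the interior of a walk and depends on a filter only through the matrices in Equation 2 below. They proposed a variant that compares all nodes and tested its ability to recover patterns experimentally.

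### Explainability

Proszewska and Siddharth (2026) evaluate the explanations of graph kernel networks. Tremblay et al. (2026) prove identifiability for a single spectral layer. For feedforward networks, parameter identifiability is known for particular activations under genericity or width assumptions (Fefferman 1994; Phuong and Lampert 2020; Usevich et al. 2025). Roeder et al. (2021) allow arbitrary architectures and identify the last representation up to a linear map. We know of no earlier result that identifies all hidden layers of a GNN, or the filters of a deep kernel GNN.

Several of our ideas have precedents. The proof of Theorem 1 follows the pattern of the uniqueness theorem for minimal automata (Nerode 1958). Splitting a walk at its middle node and applying Kruskal's theorem is the method of Allman et al. (2009) for hidden Markov models, where Huang et al. (2016) obtained logarithmic window lengths. Kileel and Pereira (2019) used the trisecant lemma to identify components from their span.

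## Background: Graph Kernels

Input graphs are finite and simple, with an attribute in $\mathbb R^d$ at each node. A *graph filter* $H=(B,W)$ with $m$ nodes consists of a real symmetric $m\times m$ matrix $B$ and an $m\times d$ matrix $W$ with rows $w_j$. It is *loopless* if $B$ has zero diagonal. An input graph $G=(A,X)$ is a special case.

Fix a maximum walk length $P$. The *walk features* of $H$ are $\Psi(H)=(\Psi_0(H),\dots,\Psi_P(H))$, where
$$\Psi_p(H)=\sum_{i_0,\dots,i_p}B_{i_0i_1}\cdots B_{i_{p-1}i_p}\;w_{i_0}\otimes\cdots\otimes w_{i_p}.$$
Each $\Psi_p$ is unchanged when its factors are reversed. We write $\mathcal F_d$ for the space of all tuples of tensors with this symmetry. Its dimension is
$$N(d)=\frac12\sum_{p=0}^P\left(d^{p+1}+d^{\lceil (p+1)/2\rceil}\right).$$

We set the coefficients that discount long walks to one. The recursive definition in Feng et al. (2022) then gives the *walk kernel*
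$$K(G,H)=\langle\Psi(G),\Psi(H)\rangle. \tag{1}$$
The matrix formula that they use for computation gives the *endpoint kernel*
$$K^{\rm end}(G,H)=\sum_{p=0}^P\langle X^TA^pX,\;W^TB^pW\rangle. \tag{2}$$

Walk features add over disjoint unions. For $t\ne0$, the rescaled filter $t\cdot H=(B/t,\,tW)$ has features $t\Psi(H)$.

## Identifiability of the Model

We first define a class of networks and identify their hidden layers. We then identify the filters of the walk kernel and find the width threshold. Finally we treat the endpoint kernel. The theorems and Lemma 1 are proved in the Appendix.

### Framework

**Definition 1** (Aggregator). *An aggregator is an isomorphism-invariant map $\Lambda$ from attributed graphs to vectors that is continuous in the attributes and satisfies:*

*(A1) $\Lambda(\Gamma\sqcup\Gamma')=\Lambda(\Gamma)+\Lambda(\Gamma')$;*

*(A2) deleting a node with attribute $0$ does not change $\Lambda$.*

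The empty graph is allowed, and it has value $0$.

**Definition 2** (Network). *A network of depth $L$ starts from the attributes $z_0(v)\in\mathbb R^{d_0}$ and computes the states*
$$z_l(v)=\Lambda_l(G_v,z_{l-1})\in\mathbb R^{d_l},\qquad l=1,\dots,L.$$
*Here $\Lambda_l$ is an aggregator, and $G_v$ is the subgraph induced by $v$ and its neighbors. The readout and the output are*
$$\Phi(G)=\sum_{l=0}^L\sum_v\rho_l(z_l(v)),\qquad f(G)=h(\Phi(G)).$$
*The maps $\rho_l:\mathbb R^{d_l}\to\mathbb R^c$ are continuous with $\rho_l(0)=0$. The head $h$ is an arbitrary function.*

Concatenating the sums of all layers is a special case of this readout. Two networks have *the same outputs* if their functions $f$ agree on every graph with attributes in $\mathbb R^{d_0}$.

Let $S_0=\mathbb R^{d_0}$, and let $S_l$ be the set of values of $\Lambda_l$ on graphs with attributes in $S_{l-1}$. Every state $z_l(v)$ lies in $S_l$. Let $S_*$ be the set of values of $\Phi$. Each of these sets contains $0$ and is closed under addition, by taking disjoint unions. Each is also path-connected, by moving all attributes to $0$.

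**Definition 3** (Reduced network). *The head is separating if, for distinct $a,b\in S_*$, some $s\in S_*$ has $h(a+s)\ne h(b+s)$. The network is reduced if its head is separating and, for every $1\le l\le L$ and distinct $a,b\in S_l$, some $s\in S_l$ has the following property:*

*a) if $l<L$, there is a graph with attributes in $S_l$ and a marked node such that giving this node the attribute $a+s$ or $b+s$ yields different values of $\Lambda_{l+1}$;*

*b) if $l=L$, then $\rho_L(a+s)\ne\rho_L(b+s)$.*

In words, a reduced network has no two states that the next stage always treats alike. Every injective head is separating. So is the binary classifier $h(t)=\mathbf 1[t>\theta]$ when the score $\Phi$ takes both signs. In that case $S_*=\mathbb R$, and for $a<b$ we can take $s=\theta-a$.

### Identifiability of Hidden Layers

**Theorem 1.** *Let $\mathcal N$ be a reduced network of depth $L$. Let $\mathcal N'$ be any network of depth at least $L$ with the same outputs. Then there are linear maps $g_1,\dots,g_L$ such that*
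$$z_l(v)=g_l\,z'_l(v)$$
*for every graph, every node $v$ and every $1\le l\le L$.*

No assumption is made on the widths or the head of $\mathcal N'$. So if labels are produced by a reduced network, a linear probe recovers its intermediate features from any sufficiently deep network of the class that reproduces the labels. If both networks are reduced and of depth $L$, the theorem applies in both directions, and their hidden layers are linearly isomorphic.

### Identifiability of Graph Filters

**Definition 4** (Walk KerGNN). *A walk KerGNN is a network in which $\Lambda_l$ applies a map $\sigma_{l-1}$ to every attribute and returns the walk kernel values against filters $H_{l,1},\dots,H_{l,d_l}$. Here $\sigma_0$ is the identity, and each $\sigma_l$ is continuous with $\sigma_l(0)=0$. It is regular if:*

*a) each $\rho_l$ is a matrix $C_l$, the matrix $C_L$ has no zero column, and the head is separating;*

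*b) each $\sigma_l$ is either a strictly increasing function applied entrywise, or a ReLU whose channels are each positive on some input.*

The layers defined by Feng et al. (2022) have no activations, so there each $\sigma_l$ is the identity.

Let $P\ge2$ and $q=\lfloor P/2\rfloor$. For a node $j$ of a filter, define
$$y_j^{(0)}=1,\qquad Z_j^{(k)}=w_j\otimes y_j^{(k-1)},\qquad y_j^{(k)}=\sum_iB_{ji}Z_i^{(k)}. \tag{3}$$
Thus $Z_j^{(k)}$ collects the walks with $k$ nodes that start at $j$.

**Definition 5** (Certified filter). *A filter with at least two nodes is certified if $B$ is nonsingular, no two of its attributes are linearly dependent, and the vectors $Z_j=(Z_j^{(1)},\dots,Z_j^{(q)})$ are linearly independent.*

**Theorem 2.** *Let $\mathcal N$ be a regular walk KerGNN of depth $L$. Suppose that in each layer the disjoint union of the filters is certified, and that in each layer $l\ge2$ the filter attributes span $\mathbb R^{d_{l-1}}$. Let $\mathcal N'$ be any walk KerGNN with the same $P$, depth at least $L$ and the same outputs. Then for every $l\le L$:*

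*a) $\mathcal N'$ has at least as many filter nodes in layer $l$ as $\mathcal N$;*

*b) if the numbers are equal, the two unions of filters are isomorphic as weighted graphs, after the weights on each connected component are multiplied by a nonzero constant.*

In particular, the labels of such a binary classifier determine the filter pictures in all of its layers, among networks with no more filter nodes. The next lemma shows that the test can be passed.

**Lemma 1.**

*a) A filter with $n\ge2$ nodes, nonsingular $B$ and no two linearly dependent attributes is certified whenever $P\ge2n$.*

*b) Fix $k$ nonsingular adjacency matrices of size $m\ge2$, and let $r=\lfloor d/m\rfloor\ge1$. If $k\le\binom{r+q-1}{q}$, their disjoint union is certified for almost all attributes.*

*c) If $2\le m\le d^{\,q}$, almost every loopless filter with $m$ nodes is certified.*

For example, with $d=128$ and $P=4$, part b) covers up to 231 prescribed nonsingular six-node graphs, such as unweighted hexagons. Nonsingularity cannot simply be dropped. The leaves of an unweighted star can be merged into one node by adding their attributes.

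### A Width Threshold

For generic filters, much wider layers are identifiable. Put
$$k^*(d)=N(d)-md-\binom m2 .$$

**Theorem 3.** *Consider walk KerGNNs $\mathcal N$ of depth $L$ with $d_l$ loopless $m$-node filters in layer $l$, where $2\le P<m\le d_{l-1}^{\,q}$ for all $l$.*

*a) Suppose that $d_l\le k^*(d_{l-1})$ for all $l$, and that $d_{l-1}\le md_l$ for $l\ge2$. Fix $C_L$. For almost every choice of filters, the following holds whenever $\mathcal N$ is regular. Let $l<L$, or let $l=L$ and $C_L$ be injective. Let $\mathcal N'$ be a walk KerGNN with the same $P$, depth at least $L$ and the same outputs, whose layer $l$ has at most $d_l$ filters, all loopless with at most $m$ nodes. Then the adjacency matrices of this layer are those of $\mathcal N$, up to order, relabeling of nodes and nonzero factors.*

*b) Suppose that $d_l\ge k^*(d_{l-1})+2$ for some $l$, that no activation follows layer $l$, and that $\rho_l$ is linear. For almost every choice of filters, one filter of this layer can be deformed continuously, without changing any output, so that its adjacency matrix is no longer a multiple of a relabeled original one. Only $\rho_l$ and the filter attributes of the next layer are adjusted.*

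For $d=7$, $m=6$ and $P=2$, the threshold is $k^*=231-57=174$. We do not decide the single width $k^*+1$.

The condition $m\le d^{\,q}$ says that $P\ge2\lceil\log_dm\rceil$, which is optimal up to an additive constant. Indeed, a generic fiber of $\Psi$ has codimension at most $N(d)\le2d^{P+1}$, whereas fixing $B$ up to scale imposes $\binom m2-1$ conditions.

### Filters of the Endpoint Kernel

Call two filters *equivalent* if $K^{\rm end}$ gives them the same value on every graph. Equivalent filters can be exchanged in any architecture, including one with biases.

**Theorem 4.** *Let $H=(B,W)$ have $m$ nodes. Every symmetric matrix with the spectrum of $B$ is the adjacency matrix of an equivalent filter. Moreover:*

*a) If $B$ has simple spectrum and $T$ is any symmetric $m\times m$ matrix with zero diagonal, then for all small $\varepsilon>0$ some equivalent filter has off-diagonal part $\varepsilon T$.*

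*b) Suppose that $B$ is loopless with bipartite support and has $\nu$ positive eigenvalues, all simple. Then every bipartite graph with $m$ nodes and matching number $\nu$ is the support of an equivalent loopless filter with nonnegative weights.*

*c) Suppose that an endpoint layer has input dimension $d$, at least $(P+1)d(d+1)/2$ filters, a linear readout and no activation after it. Let $T$ be any symmetric matrix with at least $P+1$ distinct eigenvalues. Then all filters of this layer can be given adjacency matrix $T$ without changing any output.*

Parts a) and b) use a classical method for inverse eigenvalue problems (Hadeler 1968; Monfared and Shader 2013). Their constructions involve small weights, but the ambiguity also occurs with weights of comparable size. The unweighted hexagon is equivalent to three disjoint edges of weights $2,1,1$. The unweighted star on eight nodes is equivalent to $K_{4,4}$ with all weights $\sqrt7/4$.

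For a scalar input attribute, part c) needs only $P+1$ filters. Feng et al. (2022) use the node degree as the attribute on social networks, with $P\le5$ and at least 16 filters. In the model as they define it, every first-layer filter on such data could therefore be replaced by a six-node path.

### Connections to Existing GNNs

The map $\Gamma\mapsto\sum_u\mu(x_u)$ is an aggregator for every continuous $\mu$ with $\mu(0)=0$. Theorem 1 therefore covers the bias-free GIN-0 of Xu et al. (2019), with arbitrary update networks. It also covers kernels that sum products of attribute inner products over paths, subtrees or other connected patterns.

Biases violate (A2), and Theorem 1 fails without this condition. Take scalar attributes, and let
$$z_1(v)=(s_v,n_v)=\sum_{u\in G_v}(x_u,1),\qquad z_2(v)=\sum_{u\in G_v}(s_u+n_u^2),\qquad f=\sum_vz_2(v).$$
This model satisfies Definition 3. A second model uses the same first layer and $z_2'(v)=\sum_{u\in G_v}(s_u,e^{n_u})$. The sums $\sum e^{n_u}$ form a closed discrete set, and each determines the multiset of the $n_u$ because $e$ is transcendental. So a continuous readout recovers $z_2$ from $z_2'$. No linear map does, since on $K_n$ with zero attributes $z_2=n^3$ and $z_2'=(0,ne^n)$.

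### Time Complexity Analysis

By Equation 3, the Gram matrices $M_k$ of the vectors $Z_j^{(k)}$ satisfy $M_1=WW^T$ and $M_{k+1}=(WW^T)\odot(BM_kB)$. The $Z_j$ are independent exactly when $M_1+\dots+M_q$ is nonsingular. Testing a layer with $n$ filter nodes therefore takes $O(n^2d+Pn^3)$ arithmetic operations.

## Conclusion

We have shown that the outputs of a reduced bias-free network determine all of its hidden layers up to linear maps. For the walk kernel, this makes certified graph filters a property of the computed function, among networks with no more filter nodes. For the endpoint kernel, a filter picture contains no identifiable information beyond its spectrum. Our positive results assume exact agreement on all graphs with real attributes. They do not cover finite or noisy data, or purely discrete attributes, and they do not show that training finds such a network.

## Appendix: Proofs

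### Proof of Theorem 1

**Lemma 2.** *Let $J$ be a path-connected subset of a finite-dimensional real vector space that contains $0$ and is closed under addition. Then $J$ has nonempty interior in its span. If moreover $J\subset V\times V'$ and no two points of $J$ have the same second coordinate, then some linear map $g$ satisfies $a=ga'$ for all $(a,a')\in J$.*

*Proof.* Let $U$ be the span of $J$, and let $n=\dim U$. Choose a basis of $U$ in $J$, and join each basis vector to $0$ by a path in $J$. The union of these paths is a continuum whose affine hull is $U$. Banakh et al. (2019) proved that the sum of $n$ copies of such a continuum has nonempty interior in $U$. This sum lies in $J$.

For the second claim, let $\xi$ be an interior point. If $(x,0)\in U$, then $\xi+t(x,0)\in J$ for small $t$, which forces $x=0$. So $U$ is the graph of a linear map defined on a subspace of $V'$. Extend this map to $V'$. ∎

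**Lemma 3.** *If a network has $\Phi(G)=0$ for all $G$, then $\rho_l$ vanishes on $S_l$ for every $l\ge1$.*

*Proof.* For $\xi\in S_k$ we build a rooted graph $\Pi(\xi)$, whose root has *level* $k$ and *target* $\xi$. For $k=0$ it is a single node with attribute $\xi$. For $k\ge1$, write $\xi=\Lambda_k(\Gamma)$, where node $u$ of $\Gamma$ has attribute $\xi_u\in S_{k-1}$. Take disjoint copies of the graphs $\Pi(\xi_u)$ and join their roots by the edges of $\Gamma$. Add a new root with attribute $0$, adjacent to all these roots, which we call its children.

Fix $\xi\in S_L$, and let $\Pi=\Pi(\xi)$ have root $r$. The only neighbors of a node that have lower level are its children. We claim that in layer $j$, every node of level greater than $j$ has state $0$, and every node of level $j$ has its target as its state.

The claim holds for $j=0$. Let $j\ge1$, and let $u$ have level at least $j$. By induction, the nodes of $\Pi_u$ of level at least $j$ have state $0$ in layer $j-1$, so (A2) lets us delete them. If $u$ has level greater than $j$, nothing remains. If $u$ has level $j$, what remains is the attributed graph $\Gamma$ used to build $u$. This proves the claim.

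In particular, $z_j(r)=0$ for $j<L$ and $z_L(r)=\xi$. By (A2) and induction on $j\le L$, every other node has the same states in $\Pi$ and in $\Pi-r$. Hence
$$0=\Phi(\Pi)-\Phi(\Pi-r)=\rho_L(\xi).$$
So $\rho_L$ vanishes on $S_L$, and therefore on all states of layer $L$. The first $L-1$ layers then form a network with zero readout, and we conclude by induction on the depth. ∎

We now prove the theorem. Append zero layers to $\mathcal N$ so that the two networks have equal depth. Running them side by side gives a network with states $(z_l,z_l')$ and readout $(\Phi,\Phi')$. Let $J_l$ and $J_*$ denote its sets $S_l$ and $S_*$. They satisfy the first hypothesis of Lemma 2, and their projections to the first coordinate are the sets $S_l$ and $S_*$ of $\mathcal N$.

*The readout.* Let $(a,a'),(b,a')\in J_*$. Given $s\in S_*$, choose $(s,s')\in J_*$. The outputs agree, so
$$h(a+s)=h'(a'+s')=h(b+s).$$
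Since $h$ is separating, $a=b$. Lemma 2 gives a linear map $g$ with $\Phi=g\Phi'$.

*Layer $L$.* Give the joint network the readout maps $\rho_l(a)-g\rho_l'(a')$. Its readout is then zero. By Lemma 3, $\rho_L(a)=g\rho_L'(a')$ on $J_L$. Let $(a,a'),(b,a')\in J_L$. For every $(s,s')\in J_L$,
$$\rho_L(a+s)=g\rho_L'(a'+s')=\rho_L(b+s).$$
Since $\mathcal N$ is reduced, $a=b$. Lemma 2 gives $g_L$ with $a=g_La'$ on $J_L$.

*Layers $l<L$.* Suppose that $a=g_{l+1}a'$ on $J_{l+1}$, and let $(a,a'),(b,a')\in J_l$. Take any $s\in S_l$ and any marked graph with attributes in $S_l$. Lift $s$ and the attributes to $J_l$, and give the marked node either $(a+s,a'+s')$ or $(b+s,a'+s')$. The two graphs have the same second coordinates, so $\Lambda'_{l+1}$ agrees on them. Applying $g_{l+1}$ shows that $\Lambda_{l+1}$ agrees on them too. Since $\mathcal N$ is reduced, $a=b$, and Lemma 2 gives $g_l$.

Finally, $(z_l(v),z'_l(v))\in J_l$ for every graph and every node. ∎

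### From Hidden Layers to Walk Features

Say that $\Theta\in\mathcal F_d$ is *blind* to $x\in\mathbb R^d$ if contracting any $\Theta_p$ with $x$ in any factor gives zero.

**Lemma 4.** *Let $\mathcal X\subset\mathbb R^d$ be a spanning set that contains $0$, and let $\Theta\in\mathcal F_d$.*

*a) Suppose that, for every marked graph $\Gamma$ whose unmarked attributes lie in $\mathcal X$, the value $\langle\Theta,\Psi(\Gamma)\rangle$ is the same when the marked attribute is $a$ or $b$. Then $\Theta$ is blind to $a-b$.*

*b) The features of paths with at most $P+1$ nodes and attributes in $\mathcal X$ span $\mathcal F_d$.*

*Proof.* For a), we use downward induction on $p$. Suppose that all contractions of $\Theta_{p'}$ with $a-b$ vanish for $p'>p$. Then each walk longer than $p$ contributes equally for $a$ and $b$, as we see by replacing one occurrence at a time.

Take a path with $p+1$ nodes and mark any one of them. Form the alternating sum of the hypothesis over all ways of setting a subset of the unmarked attributes to $0$. Only walks that visit every unmarked node survive. Those that avoid the marked node contribute equally to both sides. The remaining walks of length at most $p$ are the traversals of the path, which give equal values by reversal symmetry. Hence
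$$\langle\Theta_p,\;x_0\otimes\cdots\otimes(a-b)\otimes\cdots\otimes x_p\rangle=0$$
for all $x_i\in\mathcal X$. Since $\mathcal X$ spans, the contraction vanishes.

This argument used only paths with at most $P+1$ nodes. If $\Theta$ is orthogonal to the features of all such paths, it therefore applies with any $a\in\mathcal X$ and $b=0$. So $\Theta=0$, which proves b). ∎

For a filter $H=(B,W)$ and a matrix $\iota$, write $H\iota=(B,W\iota)$. For a regular walk KerGNN, put $\Theta_{l,i}=\Psi(H_{l,i})$ for $l<L$, and $\Theta_{L,i}=\sum_j(C_L)_{ij}\Psi(H_{L,j})$.

**Lemma 5.** *Let $\mathcal N$ be a regular walk KerGNN such that:*

*(i) for each $l<L$, the $\Theta_{l,i}$ are linearly independent;*

*(ii) for each $l\ge2$, there is no nonzero vector to which all $\Theta_{l,i}$ are blind.*

*Let $\mathcal N'$ be a walk KerGNN with the same $P$, depth at least $L$ and the same outputs. Then for each $l\le L$ there is a matrix $\iota$ such that every $\Theta_{l,i}$ lies in the span of the features $\Psi(H'_{l,j}\iota)$.*

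*Proof.* Replace the last state of $\mathcal N$ by $C_Lz_L$, and replace $\rho_L$ by the identity. This does not change the outputs.

We first show by induction that $\sigma_l(S_l)$ spans $\mathbb R^{d_l}$ for $l<L$. This is clear for $l=0$. If it holds for $l-1$, then (i) and Lemma 4b) show that $S_l$ spans $\mathbb R^{d_l}$. By Lemma 2, $S_l$ has an interior point. Fix a coordinate $i$. In the ReLU case, add a large integer multiple of a state with positive $i$-th coordinate, to get an interior point with positive $i$-th coordinate. Moving only this coordinate changes the $i$-th coordinate of $\sigma_l$ and no other. So the span of $\sigma_l(S_l)$ contains the $i$-th basis vector.

Next, let $1\le l<L$ and let $a,b\in S_l$ be distinct. Some $s\in S_l$ has $\sigma_l(a+s)\ne\sigma_l(b+s)$. For a strictly increasing activation, take $s=0$. For a ReLU, take a large integer multiple of a state that is positive in a coordinate where $a$ and $b$ differ. By (ii) and Lemma 4a), the next layer separates $a+s$ from $b+s$. Thus the modified network is reduced.

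The proof of Theorem 1 gives $a=g_la'$ on $J_l$. Let
$$\mathcal X=\{(\sigma_{l-1}(a),\sigma'_{l-1}(a')):(a,a')\in J_{l-1}\},$$
where for $l=1$ this is the diagonal. For every graph $\Gamma$ with attribute pairs $(X,X')$ in $\mathcal X$,
$$\langle\Theta_{l,i},\Psi(\Gamma,X)\rangle=\sum_j(g_l)_{ij}\langle\Psi(H'_{l,j}),\Psi(\Gamma,X')\rangle. \tag{4}$$
Both sides are linear in the walk features of the attribute pairs. By Lemma 4b), applied in $U=\operatorname{span}\mathcal X$, Equation 4 holds for all attribute pairs in $U$.

The space $U$ projects onto $\mathbb R^{d_{l-1}}$. So there is a matrix $\iota$ with $(x,\iota x)\in U$ for all $x$. Substituting these pairs in Equation 4 and using Lemma 4b) again gives $\Theta_{l,i}=\sum_j(g_l)_{ij}\Psi(H'_{l,j}\iota)$. ∎

### Proof of Theorem 2

For a filter $H$, put $y_j=(y_j^{(0)},\dots,y_j^{(q)})$ and
$$\mathcal T(H)=\sum_jy_j\otimes w_j\otimes y_j .$$
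The $(k,k')$ block of $\mathcal T(H)$ is $\Psi_{k+k'}(H)$ with its first $k$ factors reversed. Since $2q\le P$, the tensor $\mathcal T(H)$ is a linear function of $\Psi(H)$. If $H$ is certified, the $y_j$ are independent, because $(y_j^{(1)},\dots,y_j^{(q)})=\sum_iB_{ji}Z_i$. Replacing a component by its rescaling with factor $t$ leaves its $y_j$ unchanged and multiplies its $w_j$ and $Z_j$ by $t$. So rescaling preserves certification.

**Lemma 6.** *Let $H$ be certified with $n$ nodes. If $H'$ has at most $n$ nodes and $\Psi(H')=\Psi(H)$, then $H'=H$ after relabeling the nodes.*

*Proof.* The Kruskal rank of a family of vectors is the largest $k$ such that any $k$ of them are independent. Kruskal (1977) proved the following. If the three families in a sum of $n$ rank-one tensors have Kruskal ranks adding to at least $2n+2$, then the sum has rank $n$, and its $n$ summands are unique up to order.

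For $\mathcal T(H)$ the Kruskal ranks are $n$, at least $2$, and $n$. Hence $H'$ has $n$ nodes, and after relabeling
$$y_j'\otimes w_j'\otimes y_j'=y_j\otimes w_j\otimes y_j .$$
The $(0,0)$ block gives $w_j'=w_j$. The $(0,k)$ blocks then give $y_j'=y_j$, and so $Z_j'=Z_j$. By Equation 3, $\sum_i(B'_{ji}-B_{ji})Z_i=0$. The $Z_i$ are independent, so $B'=B$. ∎

We check the hypotheses of Lemma 5. Fix a layer $l$. For a coefficient vector $c$, let $c(j)$ be the coefficient of the filter that contains node $j$. The tensor $\mathcal T$ associated with $\sum_ic_i\Psi(H_{l,i})$ is
$$\sum_jc(j)\,y_j\otimes w_j\otimes y_j .$$
It vanishes only if $c=0$, which gives (i).

Now choose $c$ with no zero entry such that $\Theta=\sum_ic_i\Psi(H_{l,i})$ lies in the span of the $\Theta_{l,i}$. For $l=L$ this is possible because $C_L$ has no zero column. If $\Theta$ is blind to $x$, contracting the middle factor gives
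$$\sum_jc(j)\langle w_j,x\rangle\,y_j\otimes y_j=0 .$$
So $x$ is orthogonal to all the attributes. For $l\ge2$ they span, which gives (ii).

By Lemma 5, $\Theta=\sum_jc_j'\Psi(H'_{l,j}\iota)$ for some $c'$. Thus the two filters
$$\bigsqcup_ic_i\cdot H_{l,i}\qquad\text{and}\qquad\bigsqcup_{j:\,c'_j\ne0}c_j'\cdot(H'_{l,j}\iota)$$
have the same features, and the first is certified. By Lemma 6, the second has at least as many nodes, which proves a). If the two layers have equally many filter nodes, then every $c'_j$ is nonzero and the two displayed filters coincide after relabeling. Multiplication by $\iota$ does not affect adjacency matrices, so b) follows. ∎

### Proof of Lemma 1

a) Let $D_a$ be the diagonal matrix formed from column $a$ of $W$. Let $V_k\subset\mathbb R^n$ be the column space of the matrix with rows $(Z_j^{(1)},\dots,Z_j^{(k)})$. By Equation 3,
$$V_1=\operatorname{span}_a\{D_a\mathbf 1\},\qquad V_{k+1}=V_1+\sum_aD_aBV_k .$$
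This chain grows strictly until it becomes constant. So $V=V_n$ is invariant under every $D_aB$.

No two attributes are dependent. We can therefore choose linear combinations $D,D'$ of the $D_a$ such that $D$ is invertible and $D'D^{-1}$ has distinct diagonal entries. The invertible matrix $DB$ maps $V$ onto itself, so $V$ is invariant under $D'B(DB)^{-1}=D'D^{-1}$. Also $V$ contains $D\mathbf 1$, which has no zero entry. The Vandermonde determinant gives $V=\mathbb R^n$. Hence the $Z_j$ are independent when $q\ge n$.

For b) and c), each condition in Definition 5 fails on an algebraic set, so one example for each condition suffices. Pairwise independence of attributes is possible because $d\ge2$. In c), the complete graph is loopless and nonsingular. It remains to make the $Z_j$ independent.

b) Identify $\mathbb R^m\otimes\mathbb R^r$ with a subspace of $\mathbb R^d$. The tensors $\xi^{\otimes q}$ with $\xi\in\mathbb R^r$ span a space of dimension $\binom{r+q-1}q$. Choose $\xi_1,\dots,\xi_k$ for which they are independent, and give node $j$ of filter $i$ the attribute $e_j\otimes\xi_i$. After reordering factors, its vector $Z^{(q)}$ is $e_j\otimes u_{ij}\otimes\xi_i^{\otimes q}$. Here $u_{ij}$ lists the weights of the walks with $q$ nodes that start at $j$. It is nonzero because the adjacency matrix has no zero row. These vectors are independent.

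c) Let $Z_j(\tau)$ be defined by Equation 3 with $y_j^{(0)}=\tau_j$. If no $\tau_j$ is zero, the filter with attributes $\tau_j^2w_j$ and weights $B_{ij}/(\tau_i\tau_j)$ has $\tau_jZ_j(\tau)$ as its ordinary vectors $Z_j$. By continuity, it is enough to make the $Z_j(\tau)$ independent for some $\tau$.

Take as nodes the first $m$ nonempty words over $\{1,\dots,d\}$, in order of length. They have length at most $q$. Give a word the attribute $e_a$, where $a$ is its first letter. Join each word of length at least two to the word obtained by deleting its first letter. Let $\tau$ be the indicator of the one-letter words.

The coordinate of $Z_u(\tau)$ at a word $u'$ counts the walks from $u$ to a one-letter word whose attributes spell $u'$. It is zero if $u'$ is shorter than $u$. If the lengths are equal, it is one for $u'=u$ and zero otherwise. The resulting $m\times m$ matrix is triangular with unit diagonal. ∎

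### Proof of Theorem 3

Fix a layer, and write $d=d_{l-1}$, $k=d_l$, $N=N(d)$ and $D=md+\binom m2$. Loopless $m$-node filters form a space of dimension $D$. Since $m>P$, Lemma 4b) shows that their features span $\mathcal F_d$. Consequently, adding the feature of a generic filter to a proper subspace raises its dimension. By Lemma 1c), a generic filter is certified.

a) We have $k\le N$, so generic features are independent, which is hypothesis (i) of Lemma 5. For (ii), choose $c$ with no zero entry as in the proof of Theorem 2. The component $p=1$ of $\sum_ic_i\Psi(H_{l,i})$ is $W^T\tilde BW$, where $W$ stacks all the attributes and $\tilde B$ is block diagonal with blocks $c_iB_i$. Generically $\tilde B$ is nonsingular. Since $mk\ge d$, we may take $d$ orthonormal eigenvectors of $\tilde B$ as the columns of $W$, and then $W^T\tilde BW$ is nonsingular. So it is nonsingular for generic filters, which gives (ii).

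By Lemma 5, the $k$ independent features $\Psi(H_{l,i})$ lie in the span of the at most $k$ features $\Psi(H'_{l,j}\iota)$. For $l=L$ this uses the injectivity of $C_L$. The two families are therefore bases of the same space.

We use the generalized trisecant lemma (Chiantini and Ciliberto 2002). It states that if an irreducible complex projective variety lies in no hyperplane and has codimension at least $k$, then the span of $k$ general points of the variety meets it only in those points.

The Zariski closure of the set of features is an irreducible cone, because $\Psi$ is polynomial and $\Psi(t\cdot H)=t\Psi(H)$. It lies in no hyperplane and has codimension at least $N-D\ge k$. Real parameters are Zariski dense, so almost all real filters give general points. Each $\Psi(H'_{l,j}\iota)$ lies on this cone, after padding the filter with nodes of attribute zero. Hence it equals $t\Psi(H_{l,i})=\Psi(t\cdot H_{l,i})$ for some $i$ and some real $t\ne0$. By independence, different $j$ give different $i$. Lemma 6 completes the proof.

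b) By Lemma 6, $\Psi$ has finite fibers over the features of certified filters. By the constant rank theorem, its derivative is injective at a generic filter $H_1=(B,W)$. Let $T$ be the image of this derivative. Let $T_0\subset T$ be the image of the directions that change $B$ only by a scalar factor. Then $\dim T=D$ and $\dim T_0=md+1<D$. Both spaces contain $\Psi(H_1)$.

Let $E$ be the span of the features of the layer, and put $e=\min(k,N)$. For generic filters,
$$\dim E=e,\qquad E+T=\mathcal F_d,\qquad \dim(E+T_0)=\min(N,\,md+k).$$
Since $k\ge N-D+2$, it follows that
$$\dim(E\cap T)=e+D-N>\max(1,\;e+md+1-N)\ge\dim(E\cap T_0).$$

Because $E+T=\mathcal F_d$, the filters near $H_1$ whose features lie in $E$ form a smooth manifold, with tangent space corresponding to $E\cap T$. By the inequality, this manifold contains a curve through $H_1$ along which the derivative of $B$ is not a multiple of $B$. For small nonzero times, the adjacency matrix avoids the finitely many lines spanned by relabeled original matrices.

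The features of the deformed layer still span $E$. For $k\le N$ they remain independent, and for $k>N$ the other features already span $\mathcal F_d$. So $z_l=gz_l'$ for some matrix $g$. Replacing each attribute matrix $W$ of the next layer by $Wg$, and $\rho_l$ by $\rho_l\circ g$, leaves all later states and all outputs unchanged. ∎

### Proof of Theorem 4

A symmetric matrix with the spectrum of $B$ has the form $QBQ^T$ with $Q$ orthogonal. By Equation 2, the filter $(QBQ^T,QW)$ is equivalent to $H$.

a) Consider the ordered eigenvalues of $\operatorname{diag}(\delta)+\varepsilon T$ near the point where $\varepsilon=0$ and $\delta$ is the ordered spectrum of $B$. They are simple, hence smooth, and their derivative in $\delta$ at this point is the identity. By the implicit function theorem, for every small $\varepsilon$ some $\delta$ gives the spectrum of $B$.

b) Put weights $\delta_1,\dots,\delta_\nu$ on a maximum matching of the target graph, and weight $\varepsilon$ on its other edges. At $\varepsilon=0$ the positive eigenvalues are the $\delta_i$. As in a), for small $\varepsilon>0$ we can choose positive $\delta_i$ so that the $\nu$ largest eigenvalues are the positive eigenvalues of $B$. Both spectra are symmetric about zero, because the supports are bipartite. By König's theorem the target graph has a vertex cover of size $\nu$, so its matrix has rank at most $2\nu$. The remaining eigenvalues are therefore zero, and the spectra agree.

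c) Let $u$ be a unit eigenvector of $T$ with eigenvalue $\theta$, and let $x\in\mathbb R^d$. For the filter $(T,ux^T)$, the matrices in Equation 2 are $(\theta^pxx^T)_{p=0}^P$. By the Vandermonde determinant, these tuples span the space of all $(P+1)$-tuples of symmetric $d\times d$ matrices. This space has dimension $(P+1)d(d+1)/2$, so we can choose the new filters to span it. Each old channel is then a linear combination of the new ones. The linear map is absorbed by the next layer and the readout, as in the proof of Theorem 3b). ∎
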